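# The Sample Complexity of Efficient Sparse Inductive Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of an $n_1\times n_2$ matrix from side features, most of which are irrelevant. For factor matrices with effective group sparsities $s_1,s_2$, we determine up to logarithmic factors how many observations a polynomial-time algorithm needs. Put $q_a=\min\{s_a,\sqrt{n_a}\}$. With unlimited computation the answer is $\min\{s_1,n_1\}+\min\{s_2,n_2\}$. Polynomial time costs an additional $q_1q_2$ observations under uniform sampling. Under arbitrary sampling it requires $\min\{n_1,s_1q_2\}+\min\{n_2,s_2q_1\}$ observations. Our algorithms work for all bounded features and can be polynomially better than both the lasso and max-norm completion. The computational lower bounds assume the partite planted clique conjectures of Brennan and Bresler. They apply to all efficient algorithms, even for noiseless matrices of rank one.

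## 1 Introduction

Matrix completion is used in recommendation, clustering, multi-label learning and the prediction of drug response. Without further information, it needs at least one observation in every row and every column. *Inductive matrix completion* (IMC) avoids this requirement by modelling an entry as a bilinear function of known row and column features [12, 24]. The number of features then replaces the size of the matrix in the sample complexity.

This gain disappears when features are plentiful and few of them matter. The tuberculosis data studied by Nazarov et al. [18], for instance, have 355,709 features for 4,734 strains. Those authors select features with a group penalty on both factor matrices. If $s_1,s_2$ are the squared group norms of the factors, their analysis gives a sample complexity of order $s_1s_2$, up to a logarithm, for the global minimizer of a non-convex problem. They leave two directions open: a globally convergent method for sparse factors and general losses, and minimax bounds for the problem.

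Both directions lead to the same question: how many entries does a tractable method need in order to benefit from feature selection? We answer it for all polynomial relations between $n_1,n_2,s_1,s_2$, under a standard normalization of the latent vectors. Our contributions are as follows.

- We show that the minimax rate is governed by the sum of the two sparsities rather than their product.
- We give a convex program for any convex Lipschitz loss and any sampling distribution. Under a planted biclique conjecture, its rate is the best possible in polynomial time, up to logarithms.
- We give a two-stage algorithm for uniform sampling that can use polynomially fewer observations, together with a matching conditional lower bound. Below this threshold, no efficient algorithm can guarantee to improve on the zero matrix, even for a noiseless rank-one sign matrix with perfect features.

Section 1.1 reviews earlier work. Section 2 defines the problem, Section 3 describes the algorithms, and Section 4 states the results. Section 5 concludes, and all proofs are in the appendix.

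### 1.1 Related work

Recovery guarantees for IMC without feature selection begin with [12, 24]. Globally convergent factorization methods are given in [26] and, with noise and inexact features, in [25]. Distribution-free bounds appear in [14]. All these sample sizes grow at least linearly with the dimension of the feature space. The sparse estimators analysed in [18, 21] avoid this dependence, but are defined by non-convex problems.

The closest work is that of Baldin and Berthet [2] on symmetric logistic link prediction. Under an isometry condition on the observed design, they obtain a minimax rate linear in the sparsity and a lasso rate quadratic in it. They also prove a computational gap from a dense subgraph hypothesis. Thus a quadratic gap was already known in a neighbouring model. We treat rectangular matrices and arbitrary features, and determine how the gap depends on the shape of the matrix and on the sampling law. Our hardness results also require no noise.

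Our convex program combines the max-norm [22] with the sparse PCA relaxation of [8]. Lifted relaxations of this general kind are discussed in [1]. It is not a combination of norms of the coefficient matrix, so the limitations proved in [20] do not apply. Its analysis uses a Cauchy–Schwarz step familiar from tensor completion [3]. Estimating the Gram matrix of a long matrix from pairs of entries in one column is a known technique [6, 7, 23]. Here side features allow us to go on and complete the matrix, although most columns may contain no observation.

The reductions use Gaussianization [17], rotations of a partite instance [4] and Gaussian cloning [5]. Splitting one spiked sample into two views follows [11], and using a learner as a test follows [9]. The new step is to assign hidden signs to the connected components of the observation graph. This produces exactly realizable labels while keeping the features independent of the sampled positions.

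## 2 Sparse inductive matrix completion

Let $X\in[-1,1]^{n_1\times d_1}$ and $Y\in[-1,1]^{n_2\times d_2}$ be known feature matrices with rows $x_i^T$ and $y_j^T$. We write $\|U\|_{2,1}$ for the sum of the Euclidean norms of the rows of $U$, and $\|W\|_{1,1}$ for the sum of the absolute values of the entries of $W$. For $s_1,s_2\ge1$, let $\mathcal F$ be the set of matrices $XUV^TY^T$, with any inner dimension, such that

$$
\|U\|_{2,1}^2\le s_1,\qquad \|V\|_{2,1}^2\le s_2,\qquad \max_i\|U^Tx_i\|_2\le1,\qquad \max_j\|V^Ty_j\|_2\le1. \tag{1}
$$

The first two constraints are those of [18]. The last two are the max-norm normalization, which plays the role of incoherence.

The parameters $s_a$ are effective numbers of relevant features. Indeed, suppose that $U$ has $h$ non-zero rows and satisfies the normalization. If the corresponding submatrix of $X^TX/n_1$ has smallest eigenvalue $\lambda>0$, then $\|U\|_{2,1}^2\le h\|U\|_F^2\le h/\lambda$. The normalization itself is mild: every rank-$k$ matrix with entries bounded by $k^{-1/2}$ has a rank-$k$ factorization with rows of norm at most one [16].

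We observe $m$ independent pairs $(\omega_t,z_t)$ from an unknown distribution. Here $\omega_t=(i_t,j_t)$ is a position and $z_t\in[-1,1]$ is a label. The loss $\mathcal L(z,\cdot)$ is efficiently computable, convex and 1-Lipschitz on $[-1,1]$. The risk and the excess risk are

$$
r(F)=\mathbb E\,\mathcal L(z,F_\omega),\qquad \mathcal E(F)=r(F)-\min_{G\in\mathcal F}r(G).
$$

The labels need not come from a member of $\mathcal F$, so imperfect features are allowed.

A *learner* receives $X,Y,s_1,s_2$ and the sample, and may output any matrix. It is *efficient* if it runs in randomized time polynomial in $n_1n_2d_1d_2m$.

We denote by $\|F\|^2$ the average of the squared entries of $F$, and put $L=\log(4n_1n_2d_1d_2)$. The letter $c$ denotes a positive absolute constant that may change from line to line. With $q_a=\min\{s_a,\sqrt{n_a}\}$, the three sample sizes in our results are

$$
\begin{aligned}
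m_{\rm stat}&=\min\{s_1,n_1\}+\min\{s_2,n_2\},\\
m_{\rm unif}&=m_{\rm stat}+q_1q_2,\\
m_{\rm free}&=\min\{n_1,s_1q_2\}+\min\{n_2,s_2q_1\}.
\end{aligned}
$$

## 3 Algorithm

### 3.1 The convex problem

We relax (1) through the Gram matrices of the two factors. Let $\mathcal K=\mathcal K(X,Y;s_1,s_2)$ be the set of matrices $XWY^T$ for which there are symmetric $A,B$ with

$$
\begin{gathered}
\begin{pmatrix}A&W\\W^T&B\end{pmatrix}\succeq0,\qquad \max_i x_i^TAx_i\le1,\qquad \max_j y_j^TBy_j\le1,\\
\|A\|_{1,1}\le s_1,\qquad \|B\|_{1,1}\le s_2,\qquad \|W\|_{1,1}\le\sqrt{s_1s_2}.
\end{gathered} \tag{2}
$$

Since $\|UV^T\|_{1,1}\le\|U\|_{2,1}\|V\|_{2,1}$, the choice $A=UU^T$, $B=VV^T$, $W=UV^T$ shows that $\mathcal F\subset\mathcal K$. Our first estimator is

$$
\hat M\in\arg\min_{F\in\mathcal K}\ \sum_{t=1}^m\mathcal L(z_t,F_{\omega_t}). \tag{3}
$$

The constraints (2) define a bounded, strictly feasible semidefinite set of polynomial size. Hence (3) can be solved to any inverse polynomial accuracy in polynomial time. We omit this additive tolerance from the bounds.

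### 3.2 The two-stage procedure for uniform sampling

Given $T$ observations at uniform positions and a compact convex set $\mathcal G$, define, as in [13],

$$
\mathrm{LS}(\mathcal G)=\arg\min_{G\in\mathcal G}\Big\{\|G\|^2-\frac2T\sum_{t=1}^Tz_tG_{\omega_t}\Big\}.
$$

Transpose the problem if necessary so that $q_1\le q_2$. For a target error $\epsilon\in(0,1)$ and a large absolute constant $c_0$, set

$$
\lambda=\epsilon^2/8,\qquad m_0=\lceil c_0L^{3/2}q_1q_2/\lambda^2\rceil,\qquad T=\lfloor m_0^2/(32n_2)\rfloor .
$$

If $q_2=s_2$ or $n_2\le\max\{m_0,s_2\}$, return $\mathrm{LS}(\mathcal K)$ computed on the whole sample. Otherwise proceed in two steps.

**The Gram step.** Among the columns that occur at least twice in the first $m_0$ observations, choose $T$ at random. In each chosen column, take the first two observations, with rows $i,i'$ and labels $z,z'$. They give an observation $zz'$ at position $(i,i')$ of an $n_1\times n_1$ matrix. Apply $\mathrm{LS}(\mathcal K(X,X;s_1,s_1))$ to these observations, and let $\hat P$ be the symmetric part of the result. If fewer than $T$ columns are available, put $\hat P=0$.

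**The lasso step.** Use $\hat P$ as a new matrix of row features. On the remaining observations, return

$$
\hat M=\mathrm{LS}\big(\{\hat PWY^T:\ \|W\|_{1,1}\le\sqrt{s_2}/\lambda\}\big).
$$

## 4 Theoretical analysis

We first determine the rate attainable with unlimited computation. We then give upper and lower bounds for efficient learners. Theorems 1–3 are proved in Appendix B, and Theorems 4 and 5 in Appendix C.

### 4.1 Unlimited computation

**Theorem 1.** *For all features and distributions, the empirical risk minimizer over $\mathcal F$ satisfies*

$$\mathbb E\,\mathcal E(\hat M)\le cL^{3/2}\sqrt{m_{\rm stat}/m}.$$

*Conversely, consider the absolute loss and let $n_a,s_a$ be powers of two. There are features for which every learner has $\mathbb E\,\mathcal E(\hat M)\ge\frac19\min\{1,\sqrt{m_{\rm stat}/m}\}$ under some distribution with uniform positions.*

Thus adding the normalization to the estimator of [18] replaces the product $s_1s_2$ by at most $s_1+s_2$, whatever the rank.

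### 4.2 Upper bounds for efficient learners

**Theorem 2.** *For all features and distributions, the estimator (3) satisfies*

$$\mathbb E\,\mathcal E(\hat M)\le cL^{3/2}\sqrt{m_{\rm free}/m}.$$

In the upper bounds of Theorems 1 and 2, the sizes $n_1,n_2$ may be replaced by the ranks of $X,Y$ everywhere except in $L$.

**Theorem 3.** *Let the positions be uniform, and suppose that $\mathbb E[z\mid\omega]=M_\omega$ for some $M\in\mathcal F$. If $m\ge cL^5\epsilon^{-6}m_{\rm unif}$, the procedure of Section 3.2 satisfies $\mathbb E\|\hat M-M\|^2\le\epsilon$.*

These bounds can all differ polynomially. For $n_1=s_1=N^4$, $s_2=N^5$ and $n_2=N^8$, the sample sizes at constant accuracy are as follows, up to logarithms.

| Method | Sample size | Value |
|---|---|---|
| Bound of [18], or the lasso on $W$ | $s_1s_2$ | $N^9$ |
| Max-norm completion [22] | $n_1+n_2$ | $N^8$ |
| Convex program (3), any sampling | $m_{\rm free}$ | $N^7$ |
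| Two-stage procedure, uniform sampling | $m_{\rm unif}$ | $N^6$ |
| Unlimited computation | $m_{\rm stat}$ | $N^5$ |

### 4.3 Lower bounds for efficient learners

In the *biclique problem* we see a sign matrix with $d$ columns, whose rows are divided into known blocks. Under the null hypothesis its entries are independent and uniform. Under the planted hypothesis, we also choose one uniform row from each block and a uniform set $J$ of $K$ columns, and set the entries in their intersection to $1$. The *advantage* of a test is its planted acceptance probability minus its null acceptance probability.

We use two parts of Conjecture 2.3 of Brennan and Bresler [4], called $k$-BPC and $k$-HPC there.

**Conjecture A.** *Suppose there are $\kappa$ blocks of size $b$, where $\kappa=o(b)$, $K=o(\sqrt d)$, and $\kappa b$ and $d$ are polynomially related. Then no randomized polynomial-time test for the biclique problem has advantage bounded away from zero.*

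**Conjecture B.** *Fix $\ell\ge3$ and take $\kappa=o(b)$ blocks of $b$ vertices. Consider the random $\ell$-uniform hypergraph with edge probability $1/2$, with or without a planted clique containing one uniform vertex from each block. No randomized polynomial-time test has advantage bounded away from zero.*

Let $n_a=N^{2\nu_a}$ and $s_a=N^{\beta_a}$, where $\nu_a,\beta_a$ are fixed positive integers and $N\to\infty$ through powers of two. After renaming $N$, this covers all positive rational exponents. The sample size $m=m(N)$ is polynomially bounded and efficiently computable.

We say that a learner *guarantees* a bound if the bound holds for all large $N$ and all instances of the stated kind with $d_1,d_2\le N^C$. Here and below, $C$ is a sufficiently large constant depending only on the exponents.

**Theorem 4 (arbitrary sampling).** *Assume Conjecture A.*

*(a) For the absolute loss, no efficient learner guarantees*

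$$
\mathbb E\,\mathcal E(\hat M)\le\frac1{12}\min\Big\{1,\sqrt{\frac{m_{\rm free}}{m\log^8N}}\Big\}.
$$

*(b) Fix $\delta>0$ and let $m\le m_{\rm free}/\log^8N$. No efficient learner guarantees $\mathbb E(\hat M_\omega-z)^2\le1-\delta$ on a fresh observation, even if $z=M_\omega\in\{\pm1\}$ almost surely for a rank-one $M\in\mathcal F$.*

**Theorem 5 (uniform sampling).** *Assume Conjecture A if $q_1=q_2$, and Conjecture B otherwise. Fix $\delta>0$ and let $m\le m_{\rm unif}/\log^CN$. No efficient learner guarantees*

$$\mathbb E\|\hat M-M\|^2\le1-\delta$$

*for rank-one sign matrices $M\in\mathcal F$ observed without noise at uniform positions.*

The zero matrix has error $1$ in Theorems 4(b) and 5. Theorems 2 and 4 identify the polynomial-time minimax rate as $\min\{1,\sqrt{m_{\rm free}/m}\}$, up to logarithms. Theorems 3 and 5 identify $m_{\rm unif}$ as the threshold under uniform sampling.

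In the square case $n_a=n$ and $s_a=s\le n$, both efficient thresholds are of order $\min\{s^2,n\}$, whereas $m_{\rm stat}=2s$. In the worst case, an efficient learner then does no better than ignoring either the low-rank structure or the features. For rectangular matrices, the table shows that the two structures can be combined efficiently.

Hardness does not come from measuring sparsity by a norm. Sample coordinates of a factor $u$ with probabilities proportional to $|u_l|$. By Hoeffding's inequality, $O(s_1\gamma^{-2}\log n_1)$ of them reproduce $Xu$ within $\gamma$ in every row. The hard matrices are therefore uniformly close to rank-one models with $O(s_a\log N)$ active features.

## 5 Conclusions

We have determined the minimax rate of normalized sparse IMC and, under planted clique conjectures, its polynomial-time sample complexity for both uniform and arbitrary sampling. The convex program (3) is globally solvable for general convex losses. Under Conjecture A, no other penalty, initialization or efficient algorithm improves its distribution-free rate by more than logarithmic factors.

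Several questions remain. We have not optimized the dependence on $\epsilon$ in Theorem 3. The hard instances use a large polynomial number of features, so the thresholds may be lower for a small prescribed number of features or for isotropic Gaussian features. It would also be useful to attain the same guarantees with a factorized algorithm that scales as well as the method of [18].

## A Tools for theoretical analysis

For independent uniform signs $\xi_t$, define the worst-case Rademacher complexity

$$
\mathcal R_m(\mathcal G)=\max_{\omega_1,\dots,\omega_m}\mathbb E\sup_{G\in\mathcal G}\Big|\frac1m\sum_t\xi_tG_{\omega_t}\Big|.
$$

We use the following standard facts [15, 19].

- **Symmetrization.** For independent observations, the expected uniform deviation of empirical means is at most twice the corresponding Rademacher average.
- **Contraction.** Applying 1-Lipschitz maps that vanish at zero to the coordinates at most doubles a Rademacher average. Consequently, the expected risk of an empirical risk minimizer over $\mathcal G$ exceeds $\min_{\mathcal G}r$ by at most $8\mathcal R_m(\mathcal G)$.
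- **Maximal inequality.** For $d$ vectors $v_l\in[-1,1]^m$, we have $\mathbb E\max_l|\langle\xi,v_l\rangle|\le\sqrt{2m\log(2d)}$. Hence
$$\mathcal R_m(\{XWY^T:\|W\|_{1,1}\le R\})\le R\sqrt{2\log(2d_1d_2)/m}.\tag{4}$$
- **Bonami's inequality.** A polynomial $Q$ of degree two in $\xi$ satisfies $(\mathbb E|Q|^p)^{1/p}\le(p-1)(\mathbb EQ^2)^{1/2}$ for $p\ge2$.

**Lemma 1.** *Let $q_1\le q_2$ and $m_*=\min\{n_2,s_2q_1\}$. Then $q_1q_2\le m_*\le m_{\rm free}\le2m_*$, and*

$$
\min\{s_1s_2,\ n_1+s_2\sqrt{n_1},\ n_2+s_1\sqrt{n_2},\ n_1+n_2\}\le2m_*.
$$

*Proof.* We have $q_1q_2\le m_*$ because $n_2\ge q_2^2$ and $s_2\ge q_2$.

If $q_1=s_1$, the first term of $m_{\rm free}$ is at most $q_1q_2$. Also $s_1s_2=s_2q_1$ and $n_2+s_1\sqrt{n_2}\le2n_2$.

If $q_1=\sqrt{n_1}$, that term is at most $n_1\le q_1q_2\le m_*$. Also $n_1+s_2\sqrt{n_1}\le2s_2q_1$ and $n_1+n_2\le2n_2$. ∎

**Lemma 2.** *Let $(\omega_t,z_t)$, $t\le T$, be independent, with uniform positions and $|z_t|\le1$. Put $G^0_\omega=T^{-1}\sum_t\mathbb E[z_t\mid\omega_t=\omega]$. Then*

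$$\mathbb E\|\mathrm{LS}(\mathcal G)-G^0\|^2\le\min_{G\in\mathcal G}\|G-G^0\|^2+8\mathcal R_T(\mathcal G).$$

*Proof.* Up to a constant, the objective is $\|G-G^0\|^2-2D(G)$, where $D(G)$ is the centred version of $T^{-1}\sum_tz_tG_{\omega_t}$. The excess error is therefore at most $4\sup_G|D(G)|$. Symmetrization gives $\mathbb E\sup_G|D(G)|\le2\mathcal R_T(\mathcal G)$, since the Rademacher average is convex in $(z_t)\in[-1,1]^T$ and is thus largest at a sign vector. ∎

**Lemma 3.** *Let $h$ sites carry independent uniform signs $\sigma_e$. Each of $m$ observations consists of a uniform site $e$ and a label in $\{\pm1\}$ with mean $\eta\sigma_e$. Let $F\in[-1,1]^h$ be computed from the sample and from information independent of it and of $\sigma$. Put $\operatorname{corr}(F)=h^{-1}\sum_e\sigma_eF_e$.*

*If $\eta=\frac14\min\{1,\sqrt{h/m}\}$, then $\mathbb E\operatorname{corr}(F)\le1/3$. If $\eta=1$, then $\mathbb E\operatorname{corr}(F)\le m/h$.*

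*Proof.* For $\eta\le1/4$, the Kullback–Leibler divergence between the two label laws is $\eta\log\frac{1+\eta}{1-\eta}\le3\eta^2$. Given that site $e$ is seen $k$ times, Pinsker's inequality bounds the mean of $\sigma_eF_e$ by $\eta\sqrt{3k/2}$. By Jensen's inequality, the average is at most $\eta\sqrt{3m/(2h)}\le1/3$. For the second claim, at most $m$ sites are seen, and unseen sites contribute zero in expectation. ∎

In this experiment the absolute risk of $F$ is $1-\eta\operatorname{corr}(F)$. For $\eta=1$, its squared risk is at least $1-2\operatorname{corr}(F)$. In all lower bounds we clip the learner's output to $[-1,1]$, which cannot increase either risk.

## B Proofs of Theorems 1–3

### B.1 Proof of Theorem 1

Fix the positions. Let $\Pi$ be the orthogonal projector in $\mathbb R^m$ onto $\{(x_{i_t}^Tu)_t:u\in\mathbb R^{d_1}\}$. Its rank is at most $\operatorname{rank}X\le n_1$.

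*Rank one.* Let $\mathcal F_1\subset\mathcal F$ consist of the matrices $ab^T$ given by (1) with inner dimension one. The vector $(a_{i_t})_t$ lies in the range of $\Pi$ and has norm at most $\sqrt m$. Together with the maximal inequality, this gives

$$
\mathbb E\sup_a\Big|\sum_t\xi_ta_{i_t}\Big|\le\min\{\sqrt{2ms_1L},\ \sqrt m\,\mathbb E\|\Pi\xi\|_2\}\le\sqrt{2mL\min\{s_1,n_1\}}.
$$

The analogous bound holds for $b$. Write $4a_ib_j=(a_i+b_j)^2-(a_i-b_j)^2$. Squaring is 4-Lipschitz on $[-2,2]$, so contraction yields $\mathcal R_m(\mathcal F_1)\le c\sqrt{Lm_{\rm stat}/m}$.

*General rank.* Let $F=XUV^TY^T\in\mathcal F$. For a standard Gaussian vector $g$, we have $F=\mathbb E(XUg)(YVg)^T$. Define

$$
\theta(g)=\max\{\|XUg\|_\infty,\ \|YVg\|_\infty,\ \|Ug\|_1/\sqrt{s_1},\ \|Vg\|_1/\sqrt{s_2}\}.
$$

Then $(XUg)(YVg)^T\in\theta(g)^2\mathcal F_1$. The first two terms in $\theta$ are maxima of absolute values of Gaussians with variance at most one. The last two have second moment at most one by Minkowski's inequality. Thus $\mathbb E\theta^2\le cL$ uniformly in $F$, and

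$$
\mathcal R_m(\mathcal F)\le cL\,\mathcal R_m(\mathcal F_1)\le cL^{3/2}\sqrt{m_{\rm stat}/m}. \tag{5}
$$

This proves the upper bound. The argument also applies when $s_1=s_2=\infty$.

*Lower bound.* By symmetry, assume $h=\min\{s_1,n_1\}\ge m_{\rm stat}/2$. Let $X$ consist of $n_1/h$ stacked copies of a Hadamard matrix $H$ of order $h$, and let $Y$ be a column of ones. For every $\sigma\in\{\pm1\}^h$, the vector $u=H^T\sigma/h$ satisfies $Hu=\sigma$ and $\|u\|_1\le\sqrt h\le\sqrt{s_1}$. Hence $\mathcal F$ realizes every sign pattern on the $h$ row types.

Apply Lemma 3 with these types as sites. Averaged over $\sigma$, the expected excess risk is at least $2\eta/3\ge\frac19\min\{1,\sqrt{m_{\rm stat}/m}\}$. ∎

### B.2 Proof of Theorem 2

Since $\mathcal F\subset\mathcal K$, it suffices to prove

$$\mathcal R_m(\mathcal K)\le cL^{3/2}\sqrt{m_{\rm free}/m}.\tag{6}$$

By Lemma 1, we need one bound for each of the four quantities listed there.

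The bound with $s_1s_2$ is (4). Factoring the positive semidefinite matrix in (2) gives $A=UU^T$, $B=VV^T$ and $W=UV^T$, with $\|U^Tx_i\|_2\le1$ and $\|V^Ty_j\|_2\le1$. The bound with $n_1+n_2$ therefore follows from (5) with $s_1=s_2=\infty$.

By symmetry, it remains to treat $n_1+s_2\sqrt{n_1}$. Let $\Phi$ and $\Psi$ have rows $x_{i_t}^TU$ and $\xi_ty_{j_t}^TV$, respectively. With $\Pi$ as in Section B.1, we have $\Pi\Phi=\Phi$ and $\|\Phi\|_F^2\le m$. For $F=XWY^T$, the Cauchy–Schwarz inequality gives

$$
\Big(\sum_t\xi_tF_{\omega_t}\Big)^2=\langle\Phi,\Pi\Psi\rangle^2\le m\|\Pi\Psi\|_F^2
=m\sum_{t,t'}\Pi_{tt'}\xi_t\xi_{t'}\,y_{j_t}^TBy_{j_{t'}}.
$$

The terms of the last sum with $t=t'$ add up to at most $\operatorname{tr}\Pi\le n_1$. The other terms add up to $\sum_{l,l'}B_{ll'}Q_{ll'}\le s_2\max_{l,l'}|Q_{ll'}|$, where

$$
Q_{ll'}=\sum_{t\ne t'}\Pi_{tt'}\xi_t\xi_{t'}Y_{j_tl}Y_{j_{t'}l'}.
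$$

These variables do not depend on $F$, and $\mathbb EQ_{ll'}^2\le2\|\Pi\|_F^2\le2n_1$. Bonami's inequality with $p=2+2\log d_2$ gives $\mathbb E\max_{l,l'}|Q_{ll'}|\le cL\sqrt{n_1}$. By Jensen's inequality,

$$\mathcal R_m(\mathcal K)\le\sqrt{(n_1+cLs_2\sqrt{n_1})/m}.$$

This proves (6). Outside $L$, the sizes $n_a$ entered (5) and (6) only as bounds on the ranks of the feature matrices. ∎

### B.3 Proof of Theorem 3

Suppose first that the procedure returns $\mathrm{LS}(\mathcal K)$. In each of the cases where it does so, Lemma 1 gives

$$m_{\rm free}\le2(m_0+m_{\rm stat})\le cL^{3/2}\epsilon^{-4}m_{\rm unif}.$$

The claim then follows from Lemma 2 and (6). From now on, $q_2=\sqrt{n_2}$, $m_0<n_2$ and $s_2<n_2$. In particular,

$$s_2\le m_{\rm stat},\qquad T\ge c_0^2L^3q_1^2/(64\lambda^4).$$

*The Gram step.* Each column occurs at least twice with probability at least

$$\binom{m_0}2n_2^{-2}(1-1/n_2)^{m_0-2}\ge\frac{m_0^2}{16n_2^2}.$$

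The number of such columns thus has mean at least $2T$. Its variance is at most its mean, because multinomial counts are negatively associated [10]. By Chebyshev's inequality, fewer than $T$ columns are available with probability at most $2/T$.

Otherwise, by symmetry, the chosen set $S$ is a uniform $T$-subset of the columns. Condition on $S$ and on the column indices of the first $m_0$ observations. The paired observations are then independent and have uniform positions. The pair from column $j$ satisfies $\mathbb E[zz'\mid i,i']=M_{ij}M_{i'j}$. Writing $M=XUV^TY^T$ as in (1), the target in Lemma 2 is

$$
P_S=\frac1T\sum_{j\in S}M_{\cdot j}M_{\cdot j}^T=XU\Gamma U^TX^T,\qquad \Gamma=\frac1T\sum_{j\in S}V^Ty_jy_j^TV\preceq I.
$$

Taking both factors equal to $U\Gamma^{1/2}$ shows that $P_S\in\mathcal K(X,X;s_1,s_1)$. For this class $m_{\rm free}=2q_1^2$.

Let $P=MM^T/n_2$. Each entry of $P_S$ is a sample mean, without replacement, of numbers in $[-1,1]$. Hence $\mathbb E\|P_S-P\|^2\le1/T$. Passing to the symmetric part does not increase the distance to $P$. Lemma 2 and (6) now give, for $c_0$ large enough,

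$$
\mathbb E\|\hat P-P\|^2\le cL^{3/2}q_1/\sqrt T+4/T\le\lambda^2. \tag{7}
$$

*Approximation by the new features.* Put $\bar M=M/\sqrt{n_1n_2}$. Then $\bar M\bar M^T=P/n_1$, and the nuclear norm satisfies

$$\|\bar M\|_*\le\|XU\|_F\|YV\|_F/\sqrt{n_1n_2}\le1.$$

Let $\Pi_\lambda$ project onto the eigenvectors of $\hat P/n_1$ with eigenvalue at least $\lambda$. Since $\|(\hat P-P)/n_1\|_{\rm op}\le\|\hat P-P\|$, we have $\|(I-\Pi_\lambda)\bar M\|_{\rm op}^2\le\lambda+\|\hat P-P\|$. Using $\|Z\|_F^2\le\|Z\|_*\|Z\|_{\rm op}$ and (7), we obtain

$$
\mathbb E\|M-\Pi_\lambda M\|^2\le\mathbb E\sqrt{\lambda+\|\hat P-P\|}\le\sqrt{2\lambda}=\epsilon/2.
$$

Let $R$ be the inverse of $\hat P/n_1$ on the range of $\Pi_\lambda$, extended by zero. Put $U'=RXU/n_1$. Then $\Pi_\lambda M=\hat PU'V^TY^T$, and

$$\|U'\|_{2,1}\le\sqrt{n_1}\|U'\|_F\le\|XU\|_F/(\lambda\sqrt{n_1})\le1/\lambda.$$

Thus $\Pi_\lambda M$ is feasible in the lasso step.

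*The lasso step.* The entries of $\hat P$ lie in $[-1,1]$, and at least $m/2$ observations independent of $\hat P$ remain. By Lemma 2 and (4),

$$\mathbb E\|\hat M-M\|^2\le\epsilon/2+c\lambda^{-1}\sqrt{s_2L/m}\le\epsilon.\qquad∎$$

## C Proofs of Theorems 4 and 5

Throughout, $N$ is large, $q_1\le q_2$, and $\Lambda$ is the least power of two with $2^\Lambda\ge n_1n_2$. Thus $\Lambda$ is of order $\log N$. Real arithmetic and Gaussian sampling are carried out with polynomially many bits, which changes the law of the discrete outputs by $o(1)$.

### C.1 Generating features from a biclique instance

We call the rows of the biclique instance *sources*. Let $I_1,I_2$ be disjoint index sets with $|I_a|\le n_a$. They will index rows and columns of the matrix to be completed. An assignment of a source $\pi(v)$ to each $v\in I_1\cup I_2$ is *admissible* if every source $k$, lying in a block of size $b$, satisfies

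$$
\frac{|\pi^{-1}(k)\cap I_1|}{s_1}+\frac{|\pi^{-1}(k)\cap I_2|}{s_2}\le\frac1{16\Lambda^2b}. \tag{8}
$$

**Lemma 4.** *Consider a biclique instance of size $N^{O(1)}$ whose block sizes are powers of two, with $K\ge(n_1n_2)^3$. Given an admissible assignment and signs $\sigma_v$, one can efficiently generate vectors $f_v\in\{\pm1\}^d$ with the following joint law. The total variation error is $o(1)$, uniformly in the assignment and signs.*

1. *Under the null hypothesis, all coordinates are independent and uniform.*
2. *Under the planted hypothesis, the planted rows determine a sign $\alpha_k$ for each source. Put $w_v=\sigma_v\alpha_{\pi(v)}$. Given the planted rows and columns, all coordinates are independent, and $\mathbb Ef_v=\rho_aw_v\mathbf 1_J$ for $v\in I_a$. Here $\rho_a\ge2/\sqrt{s_a}$ depends only on $s_a$.*

*Form $X$ and $Y$ by appending an identity block to the matrices with rows $(f_v)_{v\in I_1}$ and $(f_v)_{v\in I_2}$. Under the law in part 2, the matrix $(w_iw_j)_{i\in I_1,j\in I_2}$ belongs to $\mathcal F$ with probability $1-o(1)$.*

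*Proof. Gaussianization.* Let $\varphi$ and $\varphi_+$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(1/\Lambda,1)$. We have $\varphi_+\le2\varphi$ on $(-\infty,\Lambda\log2]$. Hence $\zeta=\int(\varphi_+-2\varphi)_+\le e^{-c\Lambda^2}$.

Replace each entry $+1$ by a draw from $\varphi_+$, and each entry $-1$ by a draw from $(2\varphi-\varphi_+)_+/(1+\zeta)$. The latter can be sampled by rejection from $\varphi$, with acceptance probability at least $1/2$. A uniform sign becomes a standard Gaussian up to total variation $\zeta$. The total error is $N^{O(1)}\zeta=o(1)$.

*Rotation.* Multiply each block of size $b$ on the left by $H/\sqrt b$, where $H$ is a Hadamard matrix. This preserves the noise. Under the planted hypothesis, the block contains exactly one planted row, and its signal is spread along a column of $H$. The sources therefore become independent vectors

$$Z_k\sim\mathcal N(\mu_k\alpha_k\mathbf 1_J,I),\qquad\mu_k=1/(\Lambda\sqrt b),\qquad\alpha_k\in\{\pm1\}.$$

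Under the null hypothesis their means are zero.

*Cloning.* For $v\in\pi^{-1}(k)\cap I_a$, put $\gamma_v=4\sigma_v/(\mu_k\sqrt{s_a})$. By (8), the vector $\gamma$ indexed by $\pi^{-1}(k)$ has norm at most one. With a fresh standard Gaussian matrix $G$, form

$$\gamma Z_k^T+(I-\gamma\gamma^T)^{1/2}G.$$

Its entries are independent Gaussians of variance one. Row $v$ has mean $4w_v\mathbf 1_J/\sqrt{s_a}$ in the planted case and mean zero in the null case. Let $f_v$ be its vector of signs. Parts 1 and 2 follow, with $\rho_a=\mathbb P(|\mathcal N(0,1)|\le4/\sqrt{s_a})\ge2/\sqrt{s_a}$.

*Exact representation.* For $i\in I_1$, let $e_i=w_i-f_i^T\mathbf 1_J/(\rho_1K)$. This has mean zero and variance at most $1/(\rho_1^2K)$. Markov's inequality gives

$$\mathbb P(\|e\|_1>1/\rho_1)\le n_1/\sqrt K=o(1).$$

The vector $u=(\mathbf 1_J/(\rho_1K),\,e)$ satisfies $Xu=(w_i)_{i\in I_1}$ exactly. Outside the above event, $\|u\|_1\le2/\rho_1\le\sqrt{s_1}$. The same argument applies to $Y$, so all four constraints in (1) hold. ∎

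If $i$ and $j$ have the same source, then $w_iw_j=\sigma_i\sigma_j$. The reduction therefore knows these entries exactly, although it does not know the signs $\alpha_k$.

### C.2 Proof of Theorem 4

Take a biclique instance with

$$b=q_1/\Lambda^3,\qquad\kappa=b/\Lambda,\qquad K=(n_1n_2)^3,\qquad d=K^3.$$

Conjecture A applies to it. Let $\Delta=m_*/q_1^2$, which is a positive integer by Lemma 1 and our choice of parameters. Assign one row and $\Delta$ columns to each of the $\kappa b=q_1^2/\Lambda^7$ sources. This uses at most $n_1$ rows and $n_2$ columns. It is admissible because

$$\frac1{s_1}+\frac\Delta{s_2}\le\frac2{q_1}\le\frac1{16\Lambda^2b}.$$

Give each row the sign $1$ and each column an independent uniform sign. Generate the features by Lemma 4, and pad $X$ and $Y$ with zero rows to the required sizes.

The sites are the positions $(i,j)$ whose row and column share a source. Site $(i,j)$ carries the sign $\sigma_j$. The number of sites is

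$$h=m_*/\Lambda^7\ge m_{\rm free}/(2\Lambda^7).$$

Generate $m$ observations as in Lemma 3 and run the learner. Accept with probability $(1+\operatorname{corr}(\hat M))/2$. This is an efficient test.

For (a), take $\eta=\frac14\min\{1,\sqrt{h/m}\}$. Under the null hypothesis, the features are independent of the signs up to total variation $o(1)$. Lemma 3 gives $\mathbb E\operatorname{corr}(\hat M)\le1/3+o(1)$.

Under the planted hypothesis, with probability $1-o(1)$ some rank-one member of $\mathcal F$ agrees with the signs at all sites. On that event $\mathcal E(\hat M)=\eta(1-\operatorname{corr}(\hat M))$. The bound in (a) is at most $\eta/3$ for large $N$, so it would imply $\mathbb E\operatorname{corr}(\hat M)\ge2/3-o(1)$. The test would have advantage at least $1/6-o(1)$, contrary to Conjecture A.

For (b), take $\eta=1$. The expected null correlation is at most $m/h+o(1)=o(1)$. The assumed guarantee makes the expected planted correlation at least $\delta/2-o(1)$. This again contradicts Conjecture A. ∎

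### C.3 Proof of Theorem 5

Write $q_a=N^{\tau_a}$, where $1\le\tau_1\le\tau_2$ are integers. Put

$$p=N/\Lambda^6,\qquad p_a=p^{\tau_a}.$$

Fix an integer $\tau_0\ge2$ such that $(p/\Lambda)^{\tau_0}\ge(n_1n_2)^3$ for large $N$.

The learner also sees the features of unobserved columns. To generate these, we use a biclique instance with two block sizes.

**Lemma 5.** *Consider the biclique problem with $d=p^{2\tau_0}$ and $K=(p/\Lambda)^{\tau_0}$. For each $a\in\{1,2\}$, let it have $(p/\Lambda)^{\tau_a}$ blocks of size $(p\Lambda)^{\tau_a}$, whose $p_a^2$ rows are called sources of kind $a$. Under the assumption of Theorem 5, no efficient test has advantage bounded away from zero.*

*Proof.* If $\tau_1=\tau_2$, this is a case of Conjecture A. Otherwise we unfold the hypergraph of Conjecture B, with $\ell=\tau_0+\tau_2$ and blocks of size $p\Lambda$.

Call a collection of $p/\Lambda$ blocks a *unit*, and take $\tau_0+\tau_1+\tau_2$ disjoint units. Columns are tuples with one vertex from each of the first $\tau_0$ units. Sources of kind 1 are tuples from the next $\tau_1$ units, and sources of kind 2 are tuples from the last $\tau_2$ units. Group the sources according to the blocks containing their vertices.

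Reserve $\tau_2-\tau_1$ further blocks. A *guess* consists of one vertex from each of them. For a source of kind 2 and a column, the matrix entry records whether their union is a hyperedge. For a source of kind 1, add the guess to this union. Finally, randomly permute the columns and the sources within each group.

Distinct entries use distinct hyperedges. Under the null hypothesis, every guess therefore gives a null instance. Under the planted hypothesis, the guess consisting of clique vertices gives exactly the planted instance in the statement.

Repeat the construction on $R=\lceil\Lambda^{3/2}\rceil$ disjoint collections of units, keeping the reserved blocks. In either of the two situations above, this gives $R$ independent instances. The total number of blocks is $O(p\sqrt\Lambda)=o(p\Lambda)$, so Conjecture B applies.

Suppose a biclique test has advantage at least $\gamma>0$. Estimate its null acceptance probability within $\gamma/4$ by simulation. Accept the hypergraph if, for some guess, the acceptance frequency exceeds this estimate by $\gamma/2$. There are $N^{O(1)}$ guesses. By Hoeffding's inequality, both error probabilities are at most $N^{O(1)}e^{-c\gamma^2R}+o(1)=o(1)$. This contradicts Conjecture B. ∎

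**Lemma 6.** *Draw at most $p_1p_2/100$ independent uniform edges between $p_1^2$ row vertices and $p_2^2$ column vertices. With probability $1-o(1)$, every connected component has fewer than $\Lambda$ rows and at most $\Lambda^2p_2/p_1$ columns.*

*Proof.* Put $\theta=1/(100p_1p_2)$. Any $k$ specified distinct edges are all present with probability at most $\theta^k$.

A component with at least $\Lambda$ rows contains a tree with exactly $\Lambda$ rows and $l$ columns for some $1\le l<\Lambda$. To see this, add rows one at a time, each through at most one new column. The complete bipartite graph on these vertices has $\Lambda^{l-1}l^{\Lambda-1}$ spanning trees. The expected number of such trees is thus at most

$$
\binom{p_1^2}{\Lambda}\binom{p_2^2}{l}\Lambda^{l-1}l^{\Lambda-1}\theta^{\Lambda+l-1}
\le\frac1\theta\Big(\frac e{100}\Big)^{\Lambda+l}\Big(\frac{lp_1}{\Lambda p_2}\Big)^{\Lambda-l}
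\le100\Big(\frac{2e}{100}\Big)^{\Lambda}.
$$

The sum over $l$ tends to zero.

Each row degree is binomial with mean at most $p_2/(100p_1)$. It exceeds $\Lambda p_2/p_1$ with probability at most $(e/100)^\Lambda$. A union bound over the $p_1^2\le2^\Lambda$ rows completes the proof. ∎

We now prove the theorem. Suppose first that $m_{\rm stat}\ge q_1q_2$. Then $m=o(m_{\rm stat})$, and the claim follows unconditionally from the Hadamard features of Section B.1 and Lemma 3 with $\eta=1$. Otherwise, for $C>6(\tau_1+\tau_2)$ and large $N$, we have $m+1\le p_1p_2/100$.

*The test.* Given an instance from Lemma 5, let $|I_a|=p_a^2$. Draw $m+1$ independent uniform edges $(i_t,j_t)\in I_1\times I_2$, for $t=0,\dots,m$. If the conclusion of Lemma 6 fails, answer at random.

Otherwise, assign a separate source of kind 1 to each component containing a row. Assign a separate source of kind 2 to each isolated column. There are enough sources of both kinds. Since $s_a\ge p_a\Lambda^{6\tau_a}$, the left side of (8) for a source of kind 1 is at most

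$$
\frac{\Lambda}{p_1\Lambda^{6\tau_1}}+\frac{\Lambda^2}{p_1\Lambda^{6\tau_2}}\le\frac1{16\Lambda^2\,p_1\Lambda^{\tau_1}}.
$$

For a source of kind 2, it is at most $1/(p_2\Lambda^{6\tau_2})\le1/(16\Lambda^2p_2\Lambda^{\tau_2})$. The assignment is therefore admissible.

Draw independent uniform signs $\sigma_v$, set $z_t=\sigma_{i_t}\sigma_{j_t}$, and generate the features by Lemma 4. Make $n_a/p_a^2$ copies of each index in $I_a$, all with the same features. Lift each edge to a position $\omega_t$ by choosing uniform copies of its endpoints. The positions are then independent and uniform in the $n_1\times n_2$ matrix.

Run the learner on observations $1,\dots,m$. Accept with probability $(1+z_0\hat M_{\omega_0})/2$.

*The planted case.* Given the edges and the planted biclique, the signs $w_v=\sigma_v\alpha_{\pi(v)}$ are independent and uniform. By Lemma 4, the conditional law of the features depends only on $J$ and $w$. The endpoints of every edge share a source, so $z_t=w_{i_t}w_{j_t}$.

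Up to total variation $o(1)$, the data can therefore be generated in the following order:

1. Draw $J$ and $w$, and then draw the features.
2. Let $M$ be the matrix $(w_iw_j)$, with indices copied as above.
3. Independently draw $m+1$ uniform positions and reveal the entries of $M$ there.

The rank-one sign matrix $M$ belongs to $\mathcal F$ with probability $1-o(1)$. Since $(\hat M_{\omega_0}-z_0)^2\ge1-2z_0\hat M_{\omega_0}$, the assumed guarantee gives

$$\mathbb E\,z_0\hat M_{\omega_0}\ge\delta/2-o(1).$$

*The null case.* Up to total variation $o(1)$, the features are independent of the edges and of $\sigma$. Consider the graph formed by edges $1,\dots,m$. Flipping all signs in one of its components leaves the training labels unchanged. Hence $z_0$ is uniform given the learner's input and $\omega_0$, unless $i_0$ and $j_0$ lie in the same component. By Lemma 6, this happens with probability at most $\Lambda^2/(p_1p_2)+o(1)$. Therefore $\mathbb E\,z_0\hat M_{\omega_0}=o(1)$.

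The test has advantage at least $\delta/4-o(1)$, which contradicts Lemma 5. ∎
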